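# Posterior Robustness with Infinitely Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theorems on the rejection of outliers in Bayesian linear regression treat the number $p$ of regressors as fixed. We ask whether rejection is uniform in $p$, and whether it persists at $p=\infty$, under heavy-tailed priors on the coefficients. For random designs there are three regimes, separated by one index that combines the number of clean observations, the tail of the coefficient prior, and the mass of the scale prior near zero. In the first, outliers are rejected whatever their direction. In the second, rejection fails on a residual null set of directions, whose Hausdorff dimension we compute except at some integer values of the index. In the third, it fails in every direction, even with one outlier. We also give a sufficient condition for fixed designs.

*Key words and phrases: Bayes, Hausdorff dimension, heavy-tailed series prior, linear regression, posterior robustness.*

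## 1 Introduction

A posterior is called robust if it approaches the posterior given the clean observations as the other observations diverge (O'Hagan, 1979). Desgagné (2015) showed that log-regularly varying errors produce this behavior when the scale is unknown. Gagnon et al. (2020) and Hamura et al. (2022) extended the result to regression. Hamura (2023) considered heavy-tailed coefficient priors scaled by the error scale $\sigma$. By treating them as $p$ extra observations, he was able to leave the prior of $\sigma$ unrestricted near zero.

Hamura's theorem requires the clean observations to outnumber the outliers by $p$, and its proof uses the nonvanishing of finitely many determinants. Later results relax the counting condition (Hamura et al., 2024, 2025; Gagnon, 2025), but they also keep $p$ fixed. In series regression and functional regression, however, $p$ is infinite or is an arbitrary truncation level, and heavy-tailed coefficients are attractive because they adapt to smoothness (Agapiou and Castillo, 2024). It is therefore natural to ask whether robustness holds uniformly in $p$. We know of no earlier treatment of this question.

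One might expect that it is enough to impose countably many determinant conditions. We show that it is not. What matters is how well the direction of the outliers can be *approximated* by columns of the design, so the exceptional directions resemble the well-approximable numbers of the Jarník–Besicovitch theorem. The prior of $\sigma$ near zero, which plays no role in Hamura's theorem, also becomes decisive.

Section 2 sets up the model. Section 3 states the two theorems and compares them with earlier conditions. Sections 4 and 5 prove them, and the Appendix proves three lemmas used in Section 4.

## 2 The Model

Let $x_k=(x_{ik})_{i=1}^n$, $k\ge1$, be the columns of the design, and let $\|\cdot\|$ be the maximum norm. For $1\le p\le\infty$, the observations are conditionally independent with
$$
y_i\sim f_\sigma(y_i-\theta_i^{(p)}),\qquad \theta^{(p)}=\sum_{k\le p}x_k\beta_k,\qquad f_\sigma(z)=f(z/\sigma)/\sigma .
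$$
Here $f$ is a positive continuous density such that, for some $\gamma>0$, $|z|(\log|z|)^{1+\gamma}f(z)$ has a positive finite limit as $|z|\to\infty$. This includes the density of Hamura (2023) and the log-Pareto-tailed normal density. It follows that
$$
f_\sigma(z)\asymp(\sigma+|z|)^{-1}\{1+\log(1+|z|/\sigma)\}^{-1-\gamma}, \tag{2.1}
$$
and that $f_\sigma(y-\theta)/f(y)\to1$ as $|y|\to\infty$, uniformly for $(\theta,\sigma)$ in compact subsets of $\mathbb R\times(0,\infty)$. As in the supplement of Hamura (2023), (2.1) and the inequality $1+\log(1+uv)\le\{1+\log(1+u)\}\{1+\log(1+v)\}$ give
$$
f_\sigma(y-\theta)/f(y)\le C\{1+\log(1+\sigma)\}^{1+\gamma}\quad\text{if }|y|\ge1,\ |\theta|\le|y|/2. \tag{2.2}
$$

The prior is
$$
\beta_k=\sigma v_k,\qquad v_k=\lambda_k\zeta_k,\qquad \sigma\sim\pi,
$$
where $\pi$ is any probability measure on $(0,\infty)$, and the $\zeta_k$ are i.i.d., symmetric and independent of $\sigma$. We write $P$ and $E$ for prior probability and expectation with the design held fixed. We assume the following throughout.

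- **(A1)** Outside a bounded interval, $\zeta_1$ has a density $g(t)\le C|t|^{-1-\nu}$, where $\nu>0$.
- **(A2)** $0<\lambda_k\le Ck^{-\alpha}$, where $\alpha>\max\{1/\nu,1/2\}$.
- **(A3)** $\|x_k\|=O(k^\delta)$ for every $\delta>0$.

The series $\theta^{(\infty)}$ then converges almost surely (Lemma 4.1). We measure the mass of $\pi$ near zero by
$$
\kappa=\sup\{t\ge0: E[\sigma^{-t}]<\infty\}\in[0,\infty].
$$
With $\pi_s=\pi((s,2s])$, we have $\pi_s\le C_ts^t$ for all $s\le1$ and every real $t<\kappa$.

Partition $\{1,\dots,n\}$ into nonempty sets $\mathcal K$ of clean observations and $\mathcal L$ of outliers. As in Desgagné (2015), let $y_i=a_i+b_i\omega$ with $\omega\to\infty$, where $b_i=0$ for $i\in\mathcal K$. The vector $a$ is fixed, with $a_i\ne0$ for $i\in\mathcal K$. We call
$$
b=(b_i)_{i\in\mathcal L}\in D=(\mathbb R\setminus\{0\})^{\mathcal L}
$$
the *direction* of the outliers. Put
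$$
\Lambda_p=\prod_{i\in\mathcal K}f_\sigma(a_i-\theta_i^{(p)}),\quad
h_p=\prod_{i\in\mathcal L}\frac{f_\sigma(y_i-\theta_i^{(p)})}{f(y_i)},\quad
Z_p=E[\Lambda_p],\quad R_p=E[\Lambda_ph_p].
$$
The clean and full posteriors have densities $\Lambda_p/Z_p$ and $\Lambda_ph_p/R_p$ with respect to the prior. The clean posterior exists in all cases considered below (Lemma 4.2).

Let $\Delta_p(b,\omega)\in[0,1]$ be the total variation distance between the two posteriors, with $\Delta_p=1$ if $R_p=\infty$. Since $h_p\to1$, for fixed $p$ the condition $\Delta_p\to0$ is equivalent to $R_p\to Z_p$, and so to the usual pointwise definition of robustness. We study the exceptional sets
$$
\mathcal E_\infty=\{b\in D:\Delta_\infty(b,\omega)\not\to0\},\qquad
\mathcal E_{\rm unif}=\Big\{b\in D:\sup_{p<\infty}\Delta_p(b,\omega)\not\to0\Big\}.
$$
Both $\Delta_p$ and $|R_p/Z_p-1|$ are at most $E[\Lambda_p|h_p-1|]/Z_p$. Hence both sets are contained in
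$$
\mathcal E^+=\Big\{b\in D:\sup_{p\le\infty}E[\Lambda_p|h_p-1|]/Z_p\not\to0\Big\}.
$$
Outside $\mathcal E^+$, the Bayes factors between truncation levels are therefore robust too, as is the posterior under any prior on $p$.

## 3 Conditions for Posterior Robustness

We write $\dim$ for Hausdorff dimension. A set is *residual* if it contains a countable intersection of dense open sets. For $c>0$, define
$$
\Phi(c)=\lceil c\rceil-\frac{\lceil c\rceil-c}{\alpha\nu}.
$$
This function is increasing and left-continuous, and $\Phi(c)\ge c$.

**Theorem 3.1.** *Suppose that the $x_{ik}$ are i.i.d. with a bounded, positive, continuous density and finite moments of all orders. Suppose that $\lambda_k=k^{-\alpha}$ and that $g(t)\asymp|t|^{-1-\nu}$ as $|t|\to\infty$. Let*
$$
c=\nu+\min\{|\mathcal K|,\ \kappa-1\}.
$$
*Then, for almost every design, the following hold for both $\mathcal E=\mathcal E_\infty$ and $\mathcal E=\mathcal E_{\rm unif}$.*

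*(i) If $c>|\mathcal L|-1$, then $\mathcal E=\emptyset$.*

*(ii) If $0<c\le|\mathcal L|-1$, and either $c\notin\mathbb Z$ or $\kappa\ge|\mathcal K|+1$, then $\mathcal E$ is residual in $D$, has Lebesgue measure zero, and satisfies*
$$
\dim\mathcal E=|\mathcal L|-\Phi(c).
$$

*(iii) If $c<0$, that is, if $\nu+\kappa<1$, then $\mathcal E=D$.*

*Parts (ii) and (iii) remain true if $\mathcal E$ is restricted to the directions for which the upper limit of the distance is one.*

The positive assertions follow from a result that needs no randomness in the rows of the outliers and allows any of the clean rows to be fixed.

**Theorem 3.2.** *Let $\mathcal G\subset\mathcal K$, possibly empty, and let $n_0=|\mathcal K\setminus\mathcal G|$. Suppose that the vectors $(x_{ik})_{i\in\mathcal G}$, $k\ge1$, are independent with densities bounded by a common constant. The other rows are arbitrary, subject to (A3) holding almost surely. Suppose that*
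$$
c_{\mathcal G}=\nu+\min\{|\mathcal G|,\ \kappa-1-n_0\}>0.
$$
*Then, almost surely, $\mathcal E^+=\emptyset$ if $c_{\mathcal G}>|\mathcal L|-1$, and $\dim\mathcal E^+\le|\mathcal L|-\Phi(c_{\mathcal G})$ otherwise.*

Theorem 3.1 covers functional linear regression with Gaussian covariates, where the $x_{ik}$ are the standardized Karhunen–Loève scores. The law of $\zeta_1$ may be Student's $t$, the horseshoe, or the density proportional to $(1+|t|)^{-1-\nu}$ used by Hamura (2023). For example, take this last density with $\nu=1/2$, and let $\alpha=4$.

- If $\sigma^2$ is inverse gamma, then $\kappa=\infty$. Robustness holds in every direction exactly when $|\mathcal L|\le|\mathcal K|+1$. Otherwise it fails on a residual set of dimension $|\mathcal L|-|\mathcal K|-3/4$.
- If $\sigma^2$ is gamma with shape $1/10$, then $\kappa=1/5$. One outlier destroys uniform robustness, however many clean observations there are.

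Both priors satisfy the assumptions of Hamura (2023) for each finite $p$. Note also that a residual set cannot be covered by countably many proper algebraic subsets. Thus, in case (ii), no countable list of general position conditions on $b$ is sufficient.

Theorem 3.2 with $\mathcal G=\emptyset$ covers trigonometric series regression at arbitrary design points. If $\sigma$ is known or $\sigma^2$ is inverse gamma, it gives robustness in almost every direction for any number of outliers, and in every direction if $|\mathcal L|<1+\nu$.

Gagnon et al. (2020), who also allow improper priors, assume $|\mathcal K|\ge|\mathcal L|+2p-1$. Hamura et al. (2022) and Hamura (2023) assume $|\mathcal K|\ge|\mathcal L|+p$. Gagnon (2025) assumes $|\mathcal K|\ge|\mathcal L|$ for the normal–inverse-gamma prior. For that prior $\nu$ can be taken arbitrarily large, so Theorem 3.2 needs no such restriction.

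The closest results are those of Hamura et al. (2024, 2025). For two mixture error models and fixed $p$, they prove robustness for generic data with any number of outliers. The moment condition in the second of these papers would require $\nu>1$ and $\kappa\ge1$ here. In our model, the threshold for robustness in almost every direction is $\nu+\kappa=1$, uniformly in $p$. Outside statistics, a related dependence of tail decay on direction is known for multivariate stable densities (Watanabe, 2007).

Theorem 3.1 does not settle the case in which $\kappa<|\mathcal K|+1$ and $c\in\{0,\dots,|\mathcal L|-1\}$. Cauchy coefficients with a half-Cauchy scale and at least two outliers are an instance. In this case, our proofs show that $\dim\mathcal E\le|\mathcal L|-c$. If $c\le|\mathcal L|-2$, they also show that $\mathcal E$ is residual and that $\dim\mathcal E\ge|\mathcal L|-c-1+1/(\alpha\nu)$.

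## 4 Proof of Theorem 3.2

Write $\ell=|\mathcal L|$ and $\xi^{(p)}=\theta^{(p)}/\sigma$, and let $E_X$ denote expectation over the design. Constants $C$ may change from line to line and never depend on $p$.

The first lemma separates the large coefficients from the rest, a standard device for heavy-tailed series (see, for example, Hult and Samorodnitsky, 2008).

**Lemma 4.1.** *Every subseries of $\sum_kx_kv_k$ converges almost surely, and the laws of these subseries form a tight family. Moreover, let $0<\eta<1/4$, $J_N=\{k:|v_k|>N^\eta\}$ and $J_{N,p}=\{k\in J_N:k\le p\}$. There is an integer $A=A(n,\alpha,\nu,\eta)$ such that, for all large $N$ and all $p\le\infty$, the event $H_{N,p}$ on which*

*(a) $|J_N|\le A$, and $|v_k|\le N^A$ and $\|x_k\|\le N^\eta$ for all $k\in J_N$,*

*(b) $\|\xi^{(p)}-\sum_{k\in J_{N,p}}x_kv_k\|\le N^{2\eta}$*

*has prior probability at least $1-N^{-2n-1}$.*

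Two consequences hold on $H_{N,p}$, with $J=J_{N,p}$. First, $\|\xi^{(p)}\|\le N^{2\eta}+AN^\eta\max_{k\in J}|v_k|$. Hence, for any fixed $C_0$ and large $N$,
$$
T\ge N^{4\eta}\ \text{ and }\ \|\xi^{(p)}\|\ge T/C_0\quad\Longrightarrow\quad\max_{k\in J}|v_k|\ge TN^{-2\eta}. \tag{4.1}
$$
Second, by (2.1) and the inequality $\sigma+|z+\sigma t|\le(1+|t|)(\sigma+|z|)$,
$$
f_\sigma(y_i-\theta_i^{(p)})\le\frac{CN^{2\eta}}{\sigma+|y_i-\sigma\sum_{k\in J}x_{ik}v_k|}. \tag{4.2}
$$

**Lemma 4.2.** *Let the design be as in Theorem 3.2, and suppose only that $\nu+\kappa>n_0$. Then, almost surely,*
$$
\lim_{s\to0}\sup_{p\le\infty}E[\Lambda_p;\sigma\le s]=0,\qquad 0<\inf_pZ_p\le\sup_pZ_p<\infty,
$$
*and the clean posterior laws of $(\theta^{(p)},\sigma)$ are tight in $\mathbb R^n\times(0,\infty)$.*

The next lemma takes the place of the determinant conditions used for finite $p$. Part (i) is a weak form of an inequality of Rogers and Shephard (1958).

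**Lemma 4.3.** *(i) Let $\mathcal C\subset\mathbb R^r\times\mathbb R^\ell$ be compact and convex, with projection $Y$ on $\mathbb R^\ell$ and sections $\mathcal C_b\subset\mathbb R^r$. Then, for every $b$,*
$$
{\rm vol}(\mathcal C_b)\,{\rm vol}(Y)\le2^{r+\ell}\,{\rm vol}(\mathcal C).
$$

*(ii) Let $0<c'<\ell$, $m=\lceil c'\rceil$, $0<q<1$ and $d=\ell-m+q(m-c')$. Let $\mu$ be a measure on $\mathbb R^\ell$ that gives mass at most $r^d$ to every ball of radius $r$. If a compact convex set $Y\subset[-2B,2B]^\ell$ contains a cube of side $1/T$, then*
$$
\mu(Y)\le C\{T^{c'}{\rm vol}(Y)\}^q,
$$
*where $C$ depends only on $\ell$ and $B$.*

We also use Frostman's lemma (Mattila, 1995, Theorem 8.8): a Borel set of positive $d$-dimensional Hausdorff measure carries a nonzero finite measure $\mu$ as in part (ii).

**Proof of Theorem 3.2.** Fix numbers
$$
0<c'<\min\{c_{\mathcal G},\ell\},\qquad 0<\rho<\min\{1,c_{\mathcal G}-c'\},\qquad 1/(\alpha\nu)<q<1.
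$$
Put $M=2n+2\nu+1$, and choose $\eta>0$ with $(M+2n)\eta<\rho$. Fix an integer $B\ge1$, and let $b$ range over $D_B=\{b:1/B\le|b_i|\le B\text{ for }i\in\mathcal L\}$.

*Step 1: moderate fitted values.* We split the integral as in Hamura (2023). Let $\mathcal A=\{\|\theta^{(p)}\|\le\omega/(4B)\}$. We claim that
$$
\sup_pE[\Lambda_p|h_p1_{\mathcal A}-1|]\to0.
$$
For large $\omega$, (2.2) applies to every outlier on $\mathcal A$. So for $s\le1$, the region $\sigma\le s$ contributes at most $CE[\Lambda_p;\sigma\le s]$, which is uniformly small for small $s$ by Lemma 4.2. On $\sigma>s$, the integrand is at most $C\sigma^{-|\mathcal K|}\{1+\log(1+\sigma)\}^{\ell(1+\gamma)}$, which is bounded. It also tends to zero uniformly for $(\theta^{(p)},\sigma)$ in compact sets. The tightness in Lemma 4.1 proves the claim.

Since $\inf_pZ_p>0$, it remains to control
$$
V_p(b,\omega)=E[\Lambda_ph_p;\ \|\theta^{(p)}\|>\omega/(4B)].
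$$

*Step 2: decomposition by scales.* Let $\Omega$ and $s$ be the integer powers of two with $\omega\in[\Omega,2\Omega)$ and $\sigma\in(s,2s]$. Put
$$
T=\Omega/s,\qquad N=\max\{\Omega,T\}.
$$
For large $\Omega$, we have $\prod_{i\in\mathcal L}f(y_i)^{-1}\le\Omega^\ell N^\eta$, and so $\Lambda_ph_p\le Cs^{-n}\Omega^\ell N^\eta$.

If $T<N^{4\eta}$, then $N=\Omega$ and $s>\Omega^{1-4\eta}$. All such $s$ together contribute at most $C\Omega^{-1+(4n+1)\eta}=o(1)$ to $V_p$. Also, $\Lambda_ph_p\le CN^{2n}$, and $H_{N,p}$ is independent of $\sigma$ for fixed $N$. The complements of the events $H_{N,p}$ therefore contribute at most $C\sum_s\pi_s/N\le C/\Omega$.

Now fix $s$ with $T\ge N^{4\eta}$ and a set $J$ with $1\le|J|\le A$. Consider the event $H_{N,p}\cap\mathcal A^c\cap\{J_{N,p}=J\}$. Define
$$
u_k=\sigma v_k/\omega\quad(k\in J),\qquad r_i(u,w,b)=b_i+wa_i-\sum_{k\in J}x_{ik}u_k .
$$
By (4.1), which also excludes an empty $J_{N,p}$, and by part (a) of Lemma 4.1, for large $\Omega$ we have
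$$
N^{-1}\le|u_k|\le N^A,\qquad \|u\|\ge N^{-2\eta}/2,\qquad |r_i(u,1/\omega,b)|\le N^{A+1}. \tag{4.3}
$$
Write $\lambda_J=\prod_{k\in J}\lambda_k$. By (A1) and (4.1), the law of $u$ given $\sigma$, restricted to this event, is dominated by
$$
C\lambda_J^\nu(TN^{-2\eta})^{-\nu}\prod_{k\in J}\frac{du_k}{|u_k|}.
$$
By (4.2), the likelihood of each $i\in\mathcal G\cup\mathcal L$ is at most $CN^{2\eta}\Omega^{-1}(1/T+|r_i|)^{-1}$. We bound each of the other $n_0$ likelihoods by $C/s$.

Cover the range of $u$ in (4.3) by boxes $Q$ that meet it and whose sides have the form $\pm[2^j,2^{j+1}]$. On each box, $\prod_k|u_k|\ge{\rm vol}(Q)$ and $\|u\|\ge N^{-2\eta}/4$. For $i\in\mathcal G\cup\mathcal L$, cover the range of $1/T+|r_i|$ by intervals $(\varepsilon_i/2,\varepsilon_i]$, where $\varepsilon_i\in[1/T,4N^{A+1}]$ is a power of two. For each $J$, the pairs $(Q,\varepsilon)$ form a nonrandom family of size at most $C(\log N)^{A+n}$.

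The remaining contribution of the scale $s$ to $V_p$ is thus at most
$$
CN^{M\eta}\,\pi_ss^{-n_0}\Omega^{-|\mathcal G|}T^{-\nu}\sum_J\lambda_J^\nu\sum_{Q,\varepsilon}\frac{F(b,\omega)}{{\rm vol}(Q)\prod_{i\in\mathcal G\cup\mathcal L}\varepsilon_i}, \tag{4.4}
$$
where
$$
F(b,\omega)={\rm vol}\{u\in Q:|r_i(u,1/\omega,b)|\le\varepsilon_i\text{ for }i\in\mathcal G\cup\mathcal L\}.
$$
We sum over all $J\subset\mathbb N$ with $1\le|J|\le A$, so that (4.4) does not depend on $p$.

*Step 3: a bound that is uniform in $\omega\in[\Omega,2\Omega)$.* For each term of (4.4), define the convex set
$$
\mathcal C=\{(u,w,b')\in Q\times[0,2/\Omega]\times[-2B,2B]^{\mathcal L}:|r_i(u,w,b')|\le2\varepsilon_i\text{ for }i\in\mathcal G\cup\mathcal L\},
$$
and let $Y$ be its projection on the last factor.

Suppose that $F(b,\omega)>0$, and let $u$ belong to the set defining $F$. Since $\varepsilon_i\ge1/T\ge1/N$, we have $(u,w,b')\in\mathcal C$ whenever
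$$
0\le w-1/\omega\le\frac1{2(1+\|a\|)N},\qquad \|b'-b\|\le\frac1{2T}.
$$
Hence $Y$ contains the cube of side $1/T$ centered at $b$, and ${\rm vol}(\mathcal C_b)\ge F(b,\omega)/(CN)$. Apply Lemma 4.3(i), and bound ${\rm vol}(\mathcal C)$ by integrating over $b'$ first. This gives
$$
\frac{F(b,\omega)}{{\rm vol}(Q)\prod_{i\in\mathcal G\cup\mathcal L}\varepsilon_i}\le C\,\frac N\Omega\,W\,\frac{1_Y(b)}{{\rm vol}(Y)},
$$
where
$$
W=\frac{\Omega\ {\rm vol}\{(u,w)\in Q\times[0,2/\Omega]:|r_i|\le2\varepsilon_i\text{ for }i\in\mathcal G\}}{{\rm vol}(Q)\prod_{i\in\mathcal G}\varepsilon_i}.
$$
The quantity $W$ does not involve $b$, because $b_i=0$ on $\mathcal G$. For fixed $u\in Q$, the random vector $(\sum_{k\in J}x_{ik}u_k)_{i\in\mathcal G}$ has density at most $C\|u\|^{-|\mathcal G|}$. Therefore
$$
E_X[W]\le CN^{2n\eta}. \tag{4.5}
$$

Next, we check that
$$
\pi_ss^{-n_0}\Omega^{-|\mathcal G|}T^{-\nu}\,N/\Omega\le CN^{-\rho}T^{-c'}. \tag{4.6}
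$$
If $s\ge1$, then $N=\Omega=Ts$, and the left side is at most $s^{-|\mathcal K|}T^{-\nu-|\mathcal G|}\le s^{-\rho}T^{-c'-\rho}$. If $s<1$, then $N=T$ and $N/\Omega=1/s$. Since $c'+\rho<c_{\mathcal G}$, we have
$$
\pi_ss^{-n_0-1}\le Cs^{c'+\rho-\nu},\qquad \Omega^{-|\mathcal G|}\le\Omega^{-(c'+\rho-\nu)}.
$$
The left side is then at most $CT^{-c'-\rho}$, which proves (4.6).

Combining these bounds, we obtain
$$
\sup_{p\le\infty}\ \sup_{\Omega\le\omega<2\Omega}V_p(b,\omega)\le o(1)+C\Psi_\Omega(b), \tag{4.7}
$$
where
$$
\Psi_\Omega(b)=\sum_sN^{M\eta-\rho}\sum_J\lambda_J^\nu\sum_{Q,\varepsilon}\frac{W\,1_Y(b)}{T^{c'}{\rm vol}(Y)}.
$$
Here $s$ is restricted by $T\ge N^{4\eta}$, and we keep only the terms for which $Y$ contains a cube of side $1/T$.

*Step 4: the dimension.* Let $m$, $d$ and $\mu$ be as in Lemma 4.3(ii), and let $\Omega$ run over $2,4,8,\dots$. By that lemma and the subadditivity of $t\mapsto t^q$,
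$$
\int\sum_\Omega\Psi_\Omega^q\,d\mu\le CS,\qquad
S=\sum_{\Omega,s}N^{q(M\eta-\rho)}\sum_J\lambda_J^{\nu q}\sum_{Q,\varepsilon}W^q.
$$
The random variable $S$ does not depend on $\mu$. We have $\sum_J\lambda_J^{\nu q}<\infty$ because $\alpha\nu q>1$. Each power of two $N$ arises from $O(\log N)$ of the pairs $(\Omega,s)$. Thus (4.5) and Jensen's inequality give
$$
E_X[S]\le C\sum_{N=2,4,8,\dots}N^{q\{(M+2n)\eta-\rho\}}(\log N)^{A+n+1}<\infty.
$$

Fix a design for which $S<\infty$. The Borel set $\{b\in D_B:\sum_\Omega\Psi_\Omega(b)^q=\infty\}$ is null for every such $\mu$. By Frostman's lemma, its dimension is at most $d$. By Step 1 and (4.7), it contains $\mathcal E^+\cap D_B$.

Letting $B\to\infty$, $q\downarrow1/(\alpha\nu)$ and $c'\uparrow\min\{c_{\mathcal G},\ell\}$ along sequences, we conclude that almost surely
$$
\dim\mathcal E^+\le\ell-\Phi(\min\{c_{\mathcal G},\ell\}).
$$
If $c_{\mathcal G}>\ell-1$, the right side is less than one. But $\mathcal E^+$ is invariant under multiplication by positive numbers, so it either is empty or contains a ray. It is therefore empty in this case. $\square$

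## 5 Proof of Theorem 3.1

The lower bounds come from one coefficient that fits several observations at once.

**Lemma 5.1.** *Assume the conditions of Theorem 3.1, and fix $b\in D$ and $C_0\ge1$. Suppose that $\omega$ is sufficiently large, and that $k\in\mathbb N$, $t\in\mathbb R$, $0<s\le C_0$ and $\mathcal F\subset\{1,\dots,n\}$ satisfy*
$$
\|x_k\|\le C_0,\qquad \omega/C_0\le|t|\le C_0\omega,\qquad |y_i-tx_{ik}|\le C_0s\quad(i\in\mathcal F).
$$
*Then, for all $k\le p\le\infty$,*
$$
R_p\ge\frac{\pi_s}{C}\,k^{-\alpha\nu}\,\omega^{-|\mathcal K|}\Big(\frac\omega s\Big)^{|\mathcal F|-1-\nu}\left[\frac{(\log\omega)^\ell}{\{\log(\omega/s)\}^{n-|\mathcal F|}}\right]^{1+\gamma},
$$
*where $C$ does not depend on $\omega,k,t,s$ or $p$.*

**Proof.** By Lemma 4.1, there is $C_1$ with $P(\|\xi^{(p)}-x_kv_k\|\le C_1)\ge1/2$ for all $k\le p$. Intersect this event with $\{s<\sigma\le2s,\ |v_k-t/\sigma|\le1\}$. By independence and the lower bound on $g$, the intersection has probability at least $\pi_sk^{-\alpha\nu}(s/\omega)^{1+\nu}/C$.

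On the intersection, $\|\theta^{(p)}-tx_k\|\le Cs$. By (2.1), each $i\in\mathcal F$ has likelihood at least $1/(Cs)$, and every other $i$ has likelihood at least $1/[C\omega\{\log(\omega/s)\}^{1+\gamma}]$. Finally, $1/f(y_i)\ge\omega(\log\omega)^{1+\gamma}/C$ for $i\in\mathcal L$. Multiplying these bounds gives the result. $\square$

The following is a special case of the mass transference principle of Beresnevich and Velani (2006, Theorem 2).

**Lemma 5.2.** *Let $0<d'<m$, and take a sequence of closed balls in $\mathbb R^m$ with radii $r_j\to0$. Suppose that almost every point lies in infinitely many of the concentric balls with radii $r_j^{d'/m}$. Then, within any ball, the set of points lying in infinitely many of the original balls has dimension at least $d'$.*

**Proof of Theorem 3.1.** The moment assumption and the Borel–Cantelli lemma give (A3). Theorem 3.2 with $\mathcal G=\mathcal K$ then gives part (i) and the upper bound in part (ii).

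Let $\mathcal E^-$ be the set of $b\in D$ for which there are $\omega_j\to\infty$ and $p_j<\infty$ with
$$
\inf_{p_j\le p\le\infty}R_p(b,\omega_j)\to\infty.
$$
Lemma 4.2 applies with $n_0=0$, whatever the sign of $c$. So some compact set of values of $(\theta^{(p)},\sigma)$ has clean posterior probability close to one for all $p$. For large $\omega$, its full posterior probability is at most $2Z_p/R_p$. It follows that $\inf_{p\ge p_j}\Delta_p(b,\omega_j)\to1$ for $b\in\mathcal E^-$. It therefore suffices to prove the remaining assertions for $\mathcal E^-$.

Suppose first that $m=\lfloor c\rfloor+1$ is at most $\ell-1$. We have $m\ge0$ because $c>-1$. Label the observations so that $\{1,\dots,m+1\}\subset\mathcal L$ and $n\in\mathcal K$. Write $\psi(z)=(z_i/z_{m+1})_{i\le m}\in\mathbb R^m$. Fix $e\in\{-1,1\}$, consider directions with $eb_{m+1}>0$, and fix
$$
0<d'<d<(m-c)/(\alpha\nu).
$$
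In each of two cases, we define radii $\delta_j\to0$, put $p_j=\lceil\delta_j^{-d}\rceil$, call certain columns $k\le p_j$ *admissible at stage $j$*, and assign to them points $z_k\in\mathbb R^m$. We then verify that, for each fixed $b$ and admissible $k$,
$$
\|\psi(b)-z_k\|\le\delta_j\quad\Longrightarrow\quad\inf_{p\ge p_j}R_p(b,\omega_j)\ge\delta_j^{\,d\alpha\nu-(m-c)+o(1)} \tag{5.1}
$$
for suitable $\omega_j\to\infty$. The right side of (5.1) tends to infinity.

*Case 1: $\kappa\ge|\mathcal K|+1$, so that $c=\nu+|\mathcal K|$.* Let $\delta_j=2^{-j}$ and $z_k=\psi(x_k)$. Call $k\le p_j$ admissible if
$$
x_{m+1,k}\in[1,2],\qquad |x_{ik}|\le1\quad(i>m+1). \tag{5.2}
$$
Fix $s$ with $\pi_s>0$. Take $\omega_j=1/\delta_j$ and $t=b_{m+1}\omega_j/x_{m+1,k}$. Under the hypothesis of (5.1), $\|x_k\|$ is bounded, and so are the residuals
$$
y_i-tx_{ik}=a_i+b_{m+1}\omega_j\Big(\frac{b_i}{b_{m+1}}-\frac{x_{ik}}{x_{m+1,k}}\Big),\qquad i\le m+1.
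$$
Lemma 5.1 with $\mathcal F=\{1,\dots,m+1\}$ gives (5.1).

*Case 2: $\kappa<|\mathcal K|+1$, so that $c=\nu+\kappa-1$.* There are distinct powers of two $s_j\downarrow0$ with $\pi_{s_j}\ge s_j^{\kappa+o(1)}$, since otherwise $E[\sigma^{-t}]$ would be finite for some $t>\kappa$. Let $\tau_j=\log(1/s_j)$ and $\delta_j=s_j/\tau_j$. Define
$$
t_k=a_n/x_{nk},\qquad \tilde x_k=t_kx_k-a,\qquad z_k=\psi(\tilde x_k).
$$
Call $k\le p_j$ admissible if
$$
t_k\in[\tau_j,2\tau_j],\qquad e\tilde x_{m+1,k}\in[\tau_j,2\tau_j],\qquad |x_{ik}|\le1\quad(m+1<i<n).
$$
Take $\omega_j=\tilde x_{m+1,k}/b_{m+1}\asymp\tau_j$. Then $y_n=t_kx_{nk}$. Under the hypothesis of (5.1), $\|x_k\|$ is bounded and
$$
|y_i-t_kx_{ik}|=|b_i\omega_j-\tilde x_{ik}|\le2\tau_j\delta_j=2s_j,\qquad i\le m+1.
$$
Apply Lemma 5.1 with $s=s_j$ and $\mathcal F=\{1,\dots,m+1,n\}$. It gives $R_p\ge\delta_j^{\kappa+d\alpha\nu-(m+1-\nu)+o(1)}$, which is (5.1).

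*Part (iii).* Here $m=0$, Case 2 applies, and the hypothesis of (5.1) is vacuous. Admissibility confines $x_{nk}$ to an interval of length $|a_n|/(2\tau_j)$. Given $x_{nk}$, it confines $x_{m+1,k}$ to an interval of length at least $1/2$. These intervals stay in a bounded set, so each $k\le p_j$ is admissible with probability at least $1/(C\tau_j)$. Since $\sum_j\exp\{-p_j/(C\tau_j)\}<\infty$, almost surely every large stage has an admissible column. Using both signs $e$, we obtain $\mathcal E^-=D$.

*Part (ii) for $c\notin\mathbb Z$.* Now $m\ge1$. Cover a fixed bounded subset of $\mathbb R^m$ by $O(\delta_j^{-d'})$ cubes of side $\delta_j^{d'/m}$. Given admissible values of $x_{ik}$ for $i>m$, the point $z_k$ lies in a specified cube if each $x_{ik}$, $i\le m$, lies in a certain interval. These intervals have length at least $\delta_j^{d'/m}/2$ and stay in a bounded set.

Thus, in both cases, a given $k\le p_j$ is admissible with $z_k$ in that cube with probability at least $\delta_j^{d'+o(1)}$. The probability that some cube contains no admissible $z_k$ is at most
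$$
C\delta_j^{-d'}\exp\{-\delta_j^{\,d'-d+o(1)}\},
$$
which is summable in $j$. Hence, almost surely, every point of $\mathbb R^m$ is within $\delta_j^{d'/m}$ of an admissible $z_k$ at every large stage $j$.

Let $U$ be the set of points that, for infinitely many $j$, are within $\delta_j$ of a point $z_k$ admissible at stage $j$. The open balls from the stages $j\ge j_0$ have dense union for every $j_0$, so $U$ is residual. By Lemma 5.2, $U$ has dimension at least $d'$ in every ball. By (5.1), $\mathcal E^-$ contains every $b\in D$ with $eb_{m+1}>0$ and $\psi(b)\in U$.

The map $b\mapsto(\psi(b),(b_i)_{i\in\mathcal L,\,i>m})$ is a diffeomorphism from $\{eb_{m+1}>0\}$ onto the product of $\mathbb R^m$ and an open half-space of $\mathbb R^{\ell-m}$. Using both signs $e$, we see that $\mathcal E^-$ is residual. The dimension of a product of Borel sets is at least the sum of their dimensions (Mattila, 1995, Theorem 8.10), so $\dim\mathcal E^-\ge\ell-m+d'$. Letting $d'\uparrow(m-c)/(\alpha\nu)$ along a sequence gives
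$$
\dim\mathcal E^-\ge\ell-m+\frac{m-c}{\alpha\nu}.
$$
For $c\notin\mathbb Z$, the right side equals $\ell-\Phi(c)$. The same argument applies to integers $0\le c\le\ell-2$ and gives the bound stated at the end of Section 3.

*Part (ii) for $c=\nu+|\mathcal K|\in\mathbb Z$.* Use the construction of Case 1 with $m=c$. Give each column satisfying (5.2) its own radius $\delta_k'=\exp(-k^{\alpha\nu})$. If $\|\psi(b)-z_k\|<\delta_k'$, then Lemma 5.1 at $\omega=1/\delta_k'$ gives
$$
\inf_{p\ge k}R_p\ge k^{-\alpha\nu}(\log\omega)^{(1+\nu)(1+\gamma)}/C,
$$
which tends to infinity with $k$. Almost surely, every tail of the sequence of these $z_k$ is dense in $\mathbb R^m$. So the points lying in infinitely many of the balls form a residual, hence nonempty, set. As above, $\mathcal E^-$ is residual and has dimension at least $\ell-m=\ell-\Phi(c)$. $\square$

The failure with one outlier in part (iii) does not rest on the convention for $R_p=\infty$. The marginal density of the data integrates over that outlier to $Z_p<\infty$, so all the posteriors exist for almost every $\omega$. The bound in Case 2 remains valid when $\omega_j$ is moved by at most $s_j$, so $\omega_j$ can be chosen among these values.

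## 6 Appendix. Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** By (A1), $P(|v_k|>t)\le C\lambda_k^\nu t^{-\nu}$ for all $t>0$. Choose $\nu_0$ with $1/\alpha<\nu_0<\min\{\nu,2\}$. For $r\ge2$ and $t\ge1$, (A2) and (A3) give
$$
\sum_k\|x_k\|^rE[|v_k|^r;|v_k|\le t]\le t^rE[|\zeta_1|^{\nu_0}]\sum_k\|x_k\|^r\lambda_k^{\nu_0}\le C_rt^r. \tag{6.1}
$$
The truncated variables are centered by symmetry. The Borel–Cantelli lemma and (6.1) with $r=2$ and $t=1$ thus show that every subseries converges almost surely. If $\xi'$ is a subseries, its complement is symmetric and independent of it. Hence $P(\|\xi'\|>t)\le2P(\|\xi^{(\infty)}\|>t)$, which proves tightness.

By independence and union bounds,
$$
P(|J_N|>A)\le(CN^{-\eta\nu})^{A+1},\qquad P\Big(\sup_k|v_k|>N^A\Big)\le CN^{-A\nu},
$$
$$
P(J_N\not\subset[1,N^A])\le CN^{-A(\alpha\nu-1)}.
$$
All three are $o(N^{-2n-1})$ if $A$ is large enough. By (A3), $\max_{k\le N^A}\|x_k\|\le N^\eta$ for large $N$. This deals with (a).

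For independent centered variables $X_k$ and $r\ge2$, the inequality of Rosenthal (1970) states that
$$
E\Big|\sum_kX_k\Big|^r\le C_r\Big\{\Big(\sum_kE[X_k^2]\Big)^{r/2}+\sum_kE|X_k|^r\Big\}.
$$
Apply it to $X_k=x_{ik}v_k1(|v_k|\le N^\eta)$, $k\le p$, using Fatou's lemma if $p=\infty$. By (6.1), the right side is at most $C_rN^{\eta r}$. By Markov's inequality, (b) fails with probability at most $C_rN^{-\eta r}$, uniformly in $p$. Taking $r$ large finishes the proof. $\square$

**Proof of Lemma 4.2.** Let $s$ be a small power of two, let $N=1/s$, and consider $\sigma\in(s,2s]$. Since $\Lambda_p\le CN^n$, the complement of $H_{N,p}$ contributes at most $C\pi_s$ to $E[\Lambda_p;s<\sigma\le2s]$. So does the event $\{\|\theta^{(p)}\|\le\min_{i\in\mathcal K}|a_i|/2\}$, on which $\Lambda_p$ is bounded by (2.1).

On the remaining event, (4.1) with $T=N$ and (4.2) give $\Lambda_p\le CU_s$, where
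$$
U_s=s^{-n_0}N^{2n\eta}\,1(|J_N|\le A)\sum_J\prod_{i\in\mathcal G}\frac{1(|e_{iJ}|\le N^{A+1})}{s+|e_{iJ}|},\qquad e_{iJ}=a_i-\sigma\sum_{k\in J}x_{ik}v_k.
$$
The sum is over the subsets $J\subset J_N$ with $\max_{k\in J}|v_k|\ge N^{1-2\eta}$. Note that $U_s$ does not depend on $p$.

For fixed $(\sigma,v)$ and such a set $J$, the vector $(e_{iJ})_{i\in\mathcal G}$ has density at most $CN^{2n\eta}$ under the law of the design. The sum has at most $2^A$ terms when $|J_N|\le A$, and it is nonempty with prior probability at most $CN^{-\nu(1-2\eta)}$. Therefore
$$
E_XE[U_s;s<\sigma\le2s]\le C\pi_s\,s^{\nu-n_0-(4n+2\nu)\eta}\{\log(1/s)\}^n.
$$
Since $\nu+\kappa>n_0$, this is summable over $s=1/2,1/4,\dots$ when $\eta$ is small. So $\sum_sE[U_s;s<\sigma\le2s]<\infty$ almost surely. Together with $\sum_s\pi_s\le1$, this proves the first assertion.

On $\sigma>s$, we have $\Lambda_p\le Cs^{-|\mathcal K|}$, so $\sup_pZ_p<\infty$. The prior laws of $(\theta^{(p)},\sigma)$ are tight, and $\Lambda_p$ is bounded below on compact sets, so $\inf_pZ_p>0$. These bounds, the first assertion and the tightness of the priors give the tightness of the clean posteriors. $\square$

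**Proof of Lemma 4.3.** (i) We may assume $b\in Y$. For every $b'\in Y$, convexity shows that the section over $(b+b')/2$ contains a translate of $\mathcal C_b/2$. Integrating over the set $(b+Y)/2$ gives ${\rm vol}(\mathcal C)\ge2^{-r-\ell}{\rm vol}(\mathcal C_b){\rm vol}(Y)$.

(ii) By the theorem of John (1948), $Y$ contains an ellipsoid whose dilation by the factor $\ell$ about its center contains $Y$. Hence $Y$ lies in a rectangular box with sides $w_1\le\dots\le w_\ell\le C$ such that $\prod_iw_i\le C\,{\rm vol}(Y)$. Since $Y$ contains a cube of side $1/T$, we have $w_1\ge1/T$.

The box can be covered by $C\prod_{i>m}(w_i/w_m)$ balls of radius $w_m$. Since $q<1$ and the $w_i$ are bounded,
$$
\mu(Y)\le Cw_m^{q(m-c')}\prod_{i>m}w_i\le C\Big(w_m^{m-c'}\prod_{i>m}w_i\Big)^q
=C\left(\frac{w_1\cdots w_\ell}{w_1\cdots w_{m-1}\,w_m^{c'-m+1}}\right)^q.
$$
The exponents in the last denominator are positive and sum to $c'$. That denominator is therefore at least $T^{-c'}$, and the result follows. $\square$
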